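\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PK}{P_{\mathcal K}}
\newcommand{\R}{\mathbb R}

\title{Imaging Anisotropic Conductivity in the Plane at the Rate $\delta^{4/7}$ with Mixed Least-Squares Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an anisotropic conductivity from one internal measurement with noise level $\delta$. Under a projected source condition, Cen, Jin, Li and Zhou proved the rate $O(\delta^{1/2})$ for a mixed least-squares deep neural network method. We add a network for the source element and show that, in two dimensions and under the same assumptions, the rate improves to $O(\delta^{4/7})$ for both the population and the empirical loss. The source condition is needed only up to a defect of size $\delta$, and in this class no method has a better exponent. The proof rests on a new conditional stability estimate, obtained by comparing a stream function with the level curves of the difference of two source elements.
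\end{abstract}

\section{Introduction}\label{sec:intro}
Fibrous tissues and layered materials conduct current differently in different directions, so imaging them means recovering a matrix-valued coefficient. Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a smooth, bounded and simply connected domain. The potential $u=u(A)$ solves
\begin{equation}\label{eq:pde}
-\nabla\cdot(A\nabla u)=f\ \text{ in }\Omega,\qquad \vec n\cdot A\nabla u=g\ \text{ or }\ u=g\ \text{ on }\partial\Omega .
\end{equation}
In the Neumann case the data are compatible and $u$ has zero mean. Given $0<c_0<c_1$, the admissible set $\mathcal K$ consists of the symmetric matrix fields with eigenvalues in $[c_0,c_1]$. The projection $\PK$ onto $\mathcal K$ acts pointwise by truncating eigenvalues. The inverse problem is to approximate $A^\dag\in\mathcal K$ from an observation $z^\delta$ of $u^\dag=u(A^\dag)$ with
\begin{equation}\label{eq:noise}
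\|z^\delta-u^\dag\|_{H^1(\Omega)}\le\delta .
\end{equation}

A general tensor can be identified only from several solutions; see Bal and Uhlmann \cite{BU}. With fewer data one seeks the compatible tensor of least $L^2$ norm. Convergence rates are then derived from the projected source condition
\begin{equation}\label{eq:source}
A^\dag=\PK(\nabla u^\dag\otimes\nabla\psi^\dag),\qquad\text{where } p\otimes q:=\tfrac12(pq^\top+qp^\top).
\end{equation}
Under conditions of this type, Deckelnick and Hinze \cite{DH} obtained the rate $O(\delta^{1/2})$ for a finite element output least-squares method, with noise measured in $L^2(\Omega)$. Hinze and Quyen \cite{HQ} obtained it for a convex energy functional. Cen, Jin, Li and Zhou \cite{CJLZ} discretized the mixed formulation of Kohn and Lowe \cite{KL} by deep neural networks (DNNs), extending the isotropic study \cite{JLQZ}. Their main results \cite[Theorems 3.1 and 3.2]{CJLZ} give $O(\delta^{1/2})$ for one data set $(f,g)$ when $A^\dag$ and $\psi^\dag$ lie in $W^{2,\infty}$. We know of no better rate under these hypotheses for any method.

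In this work we show that the square root is not the limit in the plane. We keep the mixed least-squares residuals of \cite{CJLZ}, and replace the $L^2$ penalty by the residual of \eqref{eq:source} and a small smoothness penalty. The results are as follows.
\begin{enumerate}
\item[(i)] For $d=2$, under the assumptions of \cite{CJLZ}, minimizers of the population and empirical losses converge at the rate $O(\delta^{4/7})$ (Theorems \ref{thm:pop} and \ref{thm:emp}). For $d=3$ the rate remains $O(\delta^{1/2})$.
\item[(ii)] In both dimensions, \eqref{eq:source} need only hold up to an $L^2$ defect $\delta$. The Dirichlet case requires neither the boundary values of $A^\dag$ nor the $H^{3/2}(\Omega)$ noise bound used in \cite{CJLZ}.
\item[(iii)] In the class with defect $\delta$, the exponent $4/7$ is optimal among all reconstruction methods (Theorem \ref{thm:lower}).
\end{enumerate}
The usual argument tests the equation once, with a source element, and stops at the exponent $1/2$. We instead examine each level curve of the difference of two source elements. Curves that carry a large residual are controlled by the square of the noise. On the other curves the stream function of the flux error is almost constant, and a stopping-time argument turns this into an $L^2$ bound. The analysis of level curves in planar coefficient identification goes back at least to Alessandrini \cite{Al}, who treated scalar conductivities.

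Section \ref{sec:alg} describes the algorithm, Section \ref{sec:err} contains the error analysis, and Section \ref{sec:lower} proves the lower bound. We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2(\Omega)$ norm and inner product. Rotation by $\pi/2$ is denoted by $\perp$. The notation $a\lesssim b$ means $a\le cb$, and $a\sim b$ means $a\lesssim b\lesssim a$. Unless stated otherwise, $c$ depends only on $\Omega$, $c_0$, $c_1$ and the constants $M$ and $\mu$ below.

\section{Reconstruction algorithm}\label{sec:alg}
\subsection{Deep neural networks}
Let $\mathcal N(L,N,R)$ be the class of feedforward $\tanh$ networks with depth at most $L$, width at most $N$, and at most $N$ nonzero parameters, each bounded by $R$. We use the following case of \cite[Proposition 4.8]{GR}. Given an integer $k\ge3$ and $r\in[1,\infty]$, there are $L,C,a$ such that, for all small $\varepsilon$, each element of the unit ball of $W^{k,r}((0,1)^d)$ lies within $W^{2,r}$-distance $\varepsilon$ of $\mathcal N(L,C\varepsilon^{-d/(k-5/2)},C\varepsilon^{-a})$.

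\begin{lemma}\label{lem:approx}
Fix $M,\mu>0$. There are $L,C,a$ such that $\mathcal N_\epsilon:=\mathcal N(L,C\epsilon^{-d-\mu},C\epsilon^{-a})$ has the following property for small $\epsilon$. If $r\in\{2,\infty\}$ and $\|v\|_{W^{2,r}(\Omega)}\le M$, then some $v_\theta\in\mathcal N_\epsilon$ satisfies $\|v-v_\theta\|_{W^{1,r}(\Omega)}\lesssim\epsilon$ and $\|v_\theta\|_{W^{2,r}(\Omega)}\lesssim1$.
\end{lemma}
\begin{proof}
After an affine change of variables, $\Omega\subset(0,1)^d$. Extend $v$ and mollify at scale $\epsilon$. The result $v_\epsilon$ satisfies $\|v-v_\epsilon\|_{W^{1,r}}\lesssim\epsilon$, $\|v_\epsilon\|_{W^{2,r}}\lesssim1$ and $\|v_\epsilon\|_{W^{k,r}}\le c\epsilon^{2-k}$. Choose $k$ with $d(k-1)/(k-5/2)\le d+\mu$. Apply the cited result to $c^{-1}\epsilon^{k-2}v_\epsilon$ with $\varepsilon=\epsilon^{k-1}$, and rescale the output layer.
\end{proof}

\subsection{The loss in the Neumann and Dirichlet cases}
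We approximate the conductivity, the flux $\sigma^\dag=A^\dag\nabla u^\dag$ and the source element by a symmetric matrix field $A_\theta$, a vector field $\sigma_\kappa$ and a function $\psi_\omega$, with all components in $\mathcal N_\epsilon$. Let $\mathfrak P_\epsilon$ be the set of parameters $\Theta=(\theta,\kappa,\omega)$. For both boundary conditions the population loss is
\begin{equation}\label{eq:loss}
\begin{aligned}
J_\gamma(\Theta)={}&\|\sigma_\kappa-\PK(A_\theta)\nabla z^\delta\|^2+\|\nabla\cdot\sigma_\kappa+f\|^2+\|A_\theta-\PK(\nabla z^\delta\otimes\nabla\psi_\omega)\|^2\\
&+\|\psi_\omega\|_{H^1(\partial\Omega)}^2+\gamma\big(\|A_\theta\|_{H^2(\Omega)}^2+\|\psi_\omega\|_{W^{2,4}(\Omega)}^4\big).
\end{aligned}
\end{equation}
It has the form $\int_\Omega\ell_r(\cdot\,;\Theta)+\int_{\partial\Omega}\ell_b(\cdot\,;\Theta)$ with nonnegative integrands. Given independent uniform samples $X_i\in\Omega$ and $Y_i\in\partial\Omega$, the empirical loss is
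\begin{equation}\label{eq:emploss}
\widehat J_\gamma(\Theta)=\frac{|\Omega|}{n_r}\sum_{i=1}^{n_r}\ell_r(X_i;\Theta)+\frac{|\partial\Omega|}{n_b}\sum_{i=1}^{n_b}\ell_b(Y_i;\Theta).
\end{equation}
Both losses are continuous on the compact set $\mathfrak P_\epsilon$, so both have minimizers.

\section{Error analysis}\label{sec:err}
\subsection{Conditional stability}
The error bounds follow from the next estimate.

\begin{theorem}\label{thm:stab}
Let $p\in H^2(\Omega)^d$, $A_1,A_2\in H^2(\Omega)^{d\times d}$, $\psi_1\in W^{2,\infty}(\Omega)\cap H_0^1(\Omega)$ and $\psi_2\in W^{2,4}(\Omega)\cap H^1_0(\Omega)$ have norms at most $M$. Put $B_i=\PK(p\otimes\nabla\psi_i)$ and $j=(B_1-B_2)p$. Suppose that, for some $\eta>0$,
\[
\|A_i-B_i\|\le\eta\quad(i=1,2),\qquad |(j,\nabla v)|\le\eta\|\nabla v\|\quad\text{for all }v\in H_0^1(\Omega).
\]
Then $\|B_1-B_2\|\lesssim\eta^{\alpha_d}$, where $\alpha_2=4/7$ and $\alpha_3=1/2$.
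\end{theorem}

We need two lemmas. The first refines the standard inequality for projections onto convex sets, which for $B_i=\PK(p\otimes q_i)$ reads
\begin{equation}\label{eq:firm}
|B_1-B_2|^2\le (B_1-B_2)p\cdot(q_1-q_2).
\end{equation}

\begin{lemma}\label{lem:alg}
Let $p,q_1,q_2\in\R^2$ have length at most $M$. Put $B_i=\PK(p\otimes q_i)$, $t_i=\operatorname{tr}B_i-2c_0$, $\bar t=c_1-c_0$, $q=q_1-q_2$ and $j=(B_1-B_2)p$.
\begin{enumerate}
\item[(i)] $|B_1-B_2|\lesssim|j|$ and $|j|^2\lesssim j\cdot q$.
\item[(ii)] If $t_1\le3\bar t/4$, then $(t_1+|j|)|q|^2\lesssim j\cdot q$.
\item[(iii)] If $t_1\ge\bar t/4$, then $|q_1|\gtrsim1$, and with $\nu_1=q_1/|q_1|$ and some $\varkappa\sim1$,
\[
|j\cdot\nu_1|\,|q|\lesssim j\cdot q,\qquad |q\cdot\nu_1^\perp-\varkappa\, j\cdot\nu_1^\perp|\lesssim|j\cdot\nu_1|+|j|^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write $q_i=|q_i|\nu_i$ with $|\nu_i|=1$. Set $k_i=\frac12(p+|p|\nu_i)$ and $\lambda_i=k_i\cdot q_i$, so that $k_i\cdot p=|k_i|^2$. The matrix $p\otimes q_i$ has the eigenvalue $\lambda_i\ge0$, with $(p\otimes q_i)k_i=\lambda_ik_i$, and its other eigenvalue is nonpositive. Hence $t_i=\min\{(\lambda_i-c_0)_+,\bar t\}$ and
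\[
B_i=c_0I+\frac{\xi_i\xi_i^\top}{\xi_i\cdot p},\qquad \xi_i=t_ik_i,\qquad j=\xi_1-\xi_2,
\]
where the fraction is zero if $t_i=0$. Both $\xi_i$ lie in the convex cone $\{\xi:\xi\cdot p\ge c_0|\xi|/M\}$, on which $\xi\mapsto\xi\xi^\top/(\xi\cdot p)$ is Lipschitz. With \eqref{eq:firm}, this proves (i).

Put $t=t_1+t_2$, $a=|\lambda_1-\lambda_2|$, $b=|t_1-t_2|\le a$ and $\vartheta=|\nu_1-\nu_2|$. We may assume $t>0$, so $|p|\gtrsim1$. Direct computation gives
\begin{align}
j&=(t_1-t_2)k_1+\tfrac12t_2|p|(\nu_1-\nu_2)=(t_1-t_2)k_2+\tfrac12t_1|p|(\nu_1-\nu_2),\label{eq:j}\\
j\cdot q&=ab+\tfrac14|p|\,(t_1|q_2|+t_2|q_1|)\,\vartheta^2.\notag
\end{align}
If $\min\lambda_i\le c_0/2$, then $|j|\sim t\lesssim j\cdot q$. This gives (ii), and also (iii), where $t\gtrsim1$. So let $\min\lambda_i>c_0/2$. Then $|q_i|\sim1$, $k_i\cdot\nu_i\sim1$ and $q_i=\lambda_i\nu_i/(k_i\cdot\nu_i)$. Therefore
\[
|q|\lesssim a+\vartheta,\qquad j\cdot q\sim ab+t\vartheta^2 .
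\]
Since $|j|\lesssim t$, (ii) follows once $ta\lesssim b$. If $\min t_i=0$, then $t=b$. If both $t_i$ lie in $(0,\bar t)$, then $a=b$. If $t_2=\bar t$, then $b\ge\bar t/4$. Thus (ii) holds.

For (iii), the first formula in \eqref{eq:j} gives $j\cdot\nu_1=(t_1-t_2)k_1\cdot\nu_1+\frac14t_2|p|\vartheta^2$. Hence $|j\cdot\nu_1||q|\lesssim b(a+\vartheta)+\vartheta^2\lesssim j\cdot q$, and $b\lesssim|j\cdot\nu_1|+\vartheta^2$. By (i) we have $b\lesssim|j|$, so the second formula gives $\vartheta\lesssim|j|$. It also gives $j\cdot\nu_1^\perp=\frac{t_1|p|}{2|q_2|}\,q\cdot\nu_1^\perp+O(b)$, which completes the proof.
\end{proof}

The second lemma is the source of the gain in two dimensions.

\begin{lemma}\label{lem:plane}
Let $d=2$ and $0<h\le1$. Let $w\in W^{2,4}(\Omega)\cap H^1_0(\Omega)$ with $\|\Delta w\|\le M$, and let $F\in H^2(\Omega)^2$ be divergence free. Let $G\in H^1(\Omega)$ and $\rho$ be nonnegative and continuous on $\overline\Omega$, with $G\le|F|$ and
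\begin{align}
hG|\nabla w|&\le F\cdot\nabla w+\rho|\nabla w|,\label{eq:h1}\\
G^2&\le F\cdot\nabla w+\rho|\nabla w|+\rho^2.\label{eq:h2}
\end{align}
Then
\[
\|G\|^2\lesssim h^2\big(\|G\|_{H^1(\Omega)}^2+\|F\|_{H^1(\Omega)}^2+\|F\|\big)+h^5+h^{-3}\|\rho\|^2 .
\]
\end{lemma}
\begin{proof}
Since $\Omega$ is simply connected, $F=\nabla^\perp\varphi$ for some $\varphi\in H^3(\Omega)\subset C^1(\overline\Omega)$ with zero mean. The critical values of a $W^{2,4}$ function of two variables form a null set \cite{DP}; see also \cite{BKK}. So the nonzero regular values of $w$ form an open set of full measure. By the coarea formula, their preimage contains almost every point of $\{\nabla w\ne0\}$. On $\{\nabla w=0\}$ we have $G\le\rho$. It therefore suffices to bound $\int_{w^{-1}(\mathcal C)}G^2$ uniformly over finite unions $\mathcal C$ of compact intervals of nonzero regular values.

The set $w^{-1}(\mathcal C)$ is a finite union of disjoint compact annuli in $\Omega$. Each is a continuous family of nested $C^1$ Jordan curves on which $w$ is constant. For such a curve $\Gamma$, let $U_\Gamma\subset\Omega$ be its interior, $n=\nabla w/|\nabla w|$ and $m(\Gamma)=\int_\Gamma|\nabla w|$. The divergence theorem gives $\int_\Gamma F\cdot n=0$ and $m(\Gamma)\le\int_{U_\Gamma}|\Delta w|$. For curves with disjoint interiors it follows that
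\begin{equation}\label{eq:disjoint}
\sum m(\Gamma)\le M\,\Big|\bigcup U_\Gamma\Big|^{1/2}.
\end{equation}
Call $\Gamma$ \emph{quiet} if $\int_\Gamma\rho\le h^3m(\Gamma)$, and let $Z$ be the union of the quiet curves.

\emph{Step 1: curves that are not quiet.} We have $(\int_\Gamma\rho)^2\le m(\Gamma)\int_\Gamma\rho^2/|\nabla w|$. If $\Gamma$ is not quiet, this yields
\[
\int_\Gamma(F\cdot n+\rho)=\int_\Gamma\rho\le h^{-3}\int_\Gamma\frac{\rho^2}{|\nabla w|}.
\]
By \eqref{eq:h2} and the coarea formula, $\int_{w^{-1}(\mathcal C)\setminus Z}G^2\le2h^{-3}\|\rho\|^2$.

\emph{Step 2: selection of quiet curves.} By \eqref{eq:h1}, $F\cdot n+\rho\ge hG\ge0$. Hence every quiet curve satisfies
\begin{equation}\label{eq:quiet}
\int_\Gamma G\le h^2m(\Gamma),\qquad \operatorname*{osc}_\Gamma\varphi\le\int_\Gamma(F\cdot n)_-\le\int_\Gamma\rho\le\Lambda:=M|\Omega|^{1/2}h^3 .
\end{equation}
Let $\varphi_\Gamma$ be the mean of $\varphi$ on $\Gamma$. First select the outermost quiet curves. Whenever $\Gamma$ is selected, select as its children the outermost among the quiet curves $\Gamma'\subset\overline{U_\Gamma}$ with $|\varphi_{\Gamma'}-\varphi_\Gamma|\ge3\Lambda$. These conditions are closed within each annulus, so outermost curves exist and there is at most one per annulus. The process terminates, because in each annulus $\varphi_\Gamma$ is a uniformly continuous function of the level.

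Let $S$ be the union of the selected curves. For selected $\Gamma$, let $V_\Gamma$ be $U_\Gamma$ minus the closed interiors of its children. These open sets are disjoint, have boundaries in $S$, and cover $Z\setminus S$. By construction,
\begin{equation}\label{eq:flat}
|\varphi-\varphi_\Gamma|\le4\Lambda\quad\text{on }Z\cap V_\Gamma .
\end{equation}
The function $\min\{\Lambda,(|\varphi-\varphi_\Gamma|-\Lambda)_+\}$ vanishes on $\Gamma$ and equals $\Lambda$ on each child $\Gamma'$. Extend it from $V_\Gamma$ to $\R^2$ by these constants. The Sobolev inequality $\|\xi\|_{L^2(\R^2)}\le\|\nabla\xi\|_{L^1(\R^2)}$ then gives $\Lambda|\bigcup U_{\Gamma'}|^{1/2}\le\int_{V_\Gamma}|F|$. Apply \eqref{eq:disjoint} to the first generation and to each set of children, and use \eqref{eq:quiet}:
\begin{equation}\label{eq:trace}
\int_SG\le h^2\sum_{\Gamma\text{ selected}}m(\Gamma)\lesssim h^2\big(1+\Lambda^{-1}\|F\|\big).
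\end{equation}

\emph{Step 3: slicing.} Extend $\varphi$ and $G\ge0$ to compactly supported functions on $\R^2$ with comparable Sobolev norms. Put $G_k=\min\{G,|\partial_k\varphi|\}$, $k=1,2$, so that $G^2\le G_1^2+G_2^2$ in $\Omega$. On almost every line parallel to the $k$th axis, $G_k$ and $\partial_k\varphi$ are absolutely continuous and $S$ has finitely many points. Cut such a line into intervals $I$ of length $h$, and let $\beta=\min_IG_k$. Then
\[
\int_{I\cap Z}G_k^2\le2\beta^2|I\cap Z|+2h^2\int_I|\partial_kG_k|^2 .
\]
If $\beta>0$, then $\varphi$ is monotone on $I$ with $|\partial_k\varphi|\ge\beta$. A component of $I\setminus S$ that meets $Z$ lies in one $V_\Gamma$. By \eqref{eq:flat}, it meets $Z$ in a set of length at most $8\Lambda/\beta$. Thus
\[
\beta^2|I\cap Z|\le8\Lambda\beta\big(\#(I\cap S)+1\big)\le8\Lambda\Big(\sum_{I\cap S}G+h^{-1}\int_I|\partial_k\varphi|\Big).
\]
Sum over $I$ and integrate over the lines. The sums over points of $S$ integrate to at most $\int_SG$. Using \eqref{eq:trace} and $\Lambda\sim h^3$, we find
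\[
\int_ZG^2\lesssim h^2\big(\|G\|_{H^1(\Omega)}^2+\|F\|^2_{H^1(\Omega)}\big)+h^5+h^2\|F\|.
\]
Together with Step 1, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
We may assume $\eta\le1$. Let $w=\psi_1-\psi_2$. By \eqref{eq:firm}, $\|B_1-B_2\|^2\le(j,\nabla w)\lesssim\eta$. This is the classical bound, and it settles $d=3$.

Now let $d=2$ and $h=\eta^{2/7}$. We use Lemma \ref{lem:alg} pointwise with $q_i=\nabla\psi_i$. By its part (i), it suffices to prove $\|j\|\lesssim h^2$. Note that $t_1$ and $j$ are continuous on $\overline\Omega$, and $\|t_1\|_{W^{1,4}(\Omega)}\lesssim1$.

\emph{Step 1: a divergence-free approximation.} Since $H^2(\Omega)$ is an algebra, $\tilde j=(A_1-A_2)p$ is bounded in $H^2(\Omega)^2$. Also $\|j-\tilde j\|\lesssim\eta$. Let $v_0\in H_0^1(\Omega)$ solve $\Delta v_0=\nabla\cdot\tilde j$. Then $\|\nabla v_0\|\lesssim\eta$ and $\|v_0\|_{H^3(\Omega)}\lesssim1$. So $F=\tilde j-\nabla v_0$ is divergence free and bounded in $H^2(\Omega)^2$, and $\rho:=2|j-F|$ satisfies $\|\rho\|\lesssim\eta$. Set
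\[
E=\|F\|+\eta,\qquad X=(h^2E+h^4)^{1/2}.
\]
Then $\|j\|\lesssim E\lesssim\eta^{1/2}$, and $\|F\|_{H^1(\Omega)}^2\lesssim E$ by interpolation.

\emph{Step 2: three applications of Lemma \ref{lem:plane}.} Let $\zeta_1,\zeta_2$ be Lipschitz functions of $t_1$ with values in $[0,1]$. We take $\zeta_1=1$ for $t_1\le2\bar t/3$ and $\zeta_1=0$ for $t_1\ge3\bar t/4$. We take $\zeta_2=1$ for $t_1\ge\bar t/3$ and $\zeta_2=0$ for $t_1\le\bar t/4$. Let $\mathcal G(F)$ be any of
\[
\zeta_1(|F|-h^2)_+,\qquad \zeta_2|F\cdot\nu_1|,\qquad (|F|-h|\nabla w|)_+ .
\]
In each case $h\,\mathcal G(j)|\nabla w|\lesssim j\cdot\nabla w$. In the first case the left side is at most $\zeta_1|j|^{3/2}|\nabla w|$, and we take the geometric mean of parts (i) and (ii) of Lemma \ref{lem:alg}. The second case follows from (iii). In the third case the left side is at most $|j|^2$, and (i) applies.

Also $\mathcal G(j)^2\le|j|^2\lesssim j\cdot\nabla w$ and $\mathcal G(F)\le\mathcal G(j)+|j-F|$. Hence $G=c\,\mathcal G(F)$ satisfies \eqref{eq:h1} and \eqref{eq:h2} for a small constant $c>0$. The embedding $H^1\subset L^4$ gives $\|G\|_{H^1(\Omega)}\lesssim\|F\|_{H^1(\Omega)}+h$. Since $h^{-3}\eta^2=h^4$, Lemma \ref{lem:plane} yields $\|G\|\lesssim X$. With $Q=\{x\in\overline\Omega:t_1>\bar t/3\}$, we conclude that
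\begin{equation}\label{eq:three}
\|j\|_{L^2(\{t_1\le2\bar t/3\})}+\|j\cdot\nu_1\|_{L^2(Q)}+\|(|j|-h|\nabla w|)_+\|\lesssim X .
\end{equation}

\emph{Step 3: coordinates near the compact set $\{t_1\ge2\bar t/3\}$.} On $Q$ we have $|\nabla\psi_1|\gtrsim1$, and $\psi_1=0$ on $\partial\Omega$. So the level sets of $\psi_1$ in $Q$ are curves without endpoints, each lying in $\Omega$ or in $\partial\Omega$. Take $x_0$ with $t_1(x_0)\ge2\bar t/3$. One of two cases occurs:
\begin{enumerate}
\item[(a)] the level curve through $x_0$ contains an arc from $x_0$ to a point where $t_1=\bar t/2$;
\item[(b)] it stays in the compact set $\{t_1\ge\bar t/2\}$, and hence is a closed curve.
\end{enumerate}
Choose a smooth function $y$, real-valued in case (a) and circle-valued in case (b), that restricts to a coordinate on this arc or curve. By the inverse function theorem, $(s,y)=(\psi_1,y)$ is a $C^{1,1}$ diffeomorphism from a neighbourhood $U\subset Q$ of the arc or curve onto $I\times Y$. Here $I$ is an interval, with endpoint $0$ if $x_0\in\partial\Omega$, and $Y$ is an interval or a circle. In case (a), we shrink $I$ so that $t_1<2\bar t/3$ on $I\times Y_0$ for some interval $Y_0\subset Y$.

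Finitely many such charts suffice, and their constants can be taken to depend only on $\Omega,c_0,c_1,M$. Indeed, the admissible pairs $(p,\psi_1)$ form a compact subset of $C(\overline\Omega)^2\times C^1(\overline\Omega)$. The functions $y$ and slightly smaller sets $I\times Y$ chosen for one pair serve all nearby pairs.

Let $\bar w(s)$ be the mean of $w(s,\cdot)$ over $Y$. Lemma \ref{lem:alg}(iii) gives $|w_y|\lesssim|j|$. Since $w-\bar w$ is bounded in $H^2(I\times Y)$, the Poincar\'e inequality and interpolation give
\begin{equation}\label{eq:mean}
\|w-\bar w\|_{L^2(U)}+\|w_y\|_{L^2(U)}\lesssim E,\qquad \|w_s-\bar w'\|_{L^2(U)}\lesssim E^{1/2}.
\end{equation}
In case (a), Lemma \ref{lem:alg}(ii) gives $|\nabla w|\lesssim|j|$ on $I\times Y_0$. By \eqref{eq:mean}, $\|\bar w'\|_{L^2(I)}\lesssim E^{1/2}$, and therefore $\|\nabla w\|_{L^2(U)}\lesssim E^{1/2}$. The last term in \eqref{eq:three} now gives
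\begin{equation}\label{eq:casea}
\|j\|_{L^2(U)}\lesssim X+hE^{1/2}\lesssim X .
\end{equation}

\emph{Step 4: case (b).} Let $\pi(s)$ be the element of least modulus in the range of $w_s(s,\cdot)$, which is an interval. Then $w_s-\pi=\beta w_s$ with $0\le\beta\le1$. Moreover,
\[
|w_s-\pi|^2\le\big(\operatorname*{osc}_Yw_s\big)^2\lesssim\|w_s-\bar w'\|_{L^2(Y)}\|w_{sy}\|_{L^2(Y)},
\]
so $\|w_s-\pi\|_{L^2(U)}\lesssim E^{1/4}$ by \eqref{eq:mean}.

Let $\chi(s)\ge0$ be a smooth cutoff that equals $1$ near $\psi_1(x_0)$ and vanishes near each endpoint of $I$ not corresponding to $\partial\Omega$. Let $s_0$ be the endpoint corresponding to the outer boundary of the annulus $U$. The function
\[
v=\chi\,(w-\bar w)+\int_{s_0}^s\chi\,(\bar w'-\pi)
\]
is zero on the outer boundary of $U$ and constant on the inner one. It extends by constants to an element of $H_0^1(\Omega)$. In $U$,
\[
\nabla v=\chi\,W+\chi'(w-\bar w)\nabla\psi_1,\qquad W=(w_s-\pi)\nabla\psi_1+w_y\nabla y=\beta\nabla w+(1-\beta)w_y\nabla y .
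\]
The first form of $W$ shows that $\|\nabla v\|\lesssim E^{1/4}$. For the second form, Lemma \ref{lem:alg} gives $j\cdot\nabla w\gtrsim|j|^2$ and
\[
w_y\,j\cdot\nabla y=(\nabla w\cdot\nu_1^\perp)(j\cdot\nu_1^\perp)+O(|j||j\cdot\nu_1|)=\varkappa|j|^2+O\big(|j||j\cdot\nu_1|+|j|^3\big).
\]
Since $j$ and $F$ are bounded, the Gagliardo--Nirenberg inequality gives
\[
\int_\Omega|j|^3\lesssim\|F\|^2\|F\|_{H^1(\Omega)}+\eta^2\lesssim E^{5/2}+\eta^2\lesssim\eta^{5/4}\le h^4 .
\]
Integrating $j\cdot\nabla v$ and using \eqref{eq:three} and \eqref{eq:mean}, we obtain
\begin{equation}\label{eq:caseb}
\int_U\chi|j|^2\lesssim|(j,\nabla v)|+EX+h^4\lesssim h^{7/2}E^{1/4}+EX+h^4 .
\end{equation}

\emph{Step 5: conclusion.} Adding \eqref{eq:three} and finitely many estimates \eqref{eq:casea} and \eqref{eq:caseb} gives $E^2\lesssim X^2+EX+h^{7/2}E^{1/4}$. For $e=E/h^2$ this reads $e^2\lesssim1+e+e\sqrt{1+e}+e^{1/4}$. Hence $e\lesssim1$, and $\|j\|\lesssim h^2=\eta^{4/7}$.
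\end{proof}

\subsection{Error estimate for the population loss}
\begin{assumption}\label{ass:main}
We have $A^\dag\in W^{2,\infty}(\Omega)^{d\times d}\cap\mathcal K$ and $f\in H^1(\Omega)$. The datum $g$ lies in $H^{3/2}(\partial\Omega)$ (Neumann) or $H^{5/2}(\partial\Omega)$ (Dirichlet). Some $\psi^\dag\in W^{2,\infty}(\Omega)\cap H_0^1(\Omega)$ satisfies
\begin{equation}\label{eq:defect}
\|A^\dag-\PK(\nabla u^\dag\otimes\nabla\psi^\dag)\|\le\delta .
\end{equation}
The norms of $A^\dag,f,g,\psi^\dag$ in these spaces are at most $M$.
\end{assumption}

Assumptions 3.1 and 3.2 of \cite{CJLZ} are the case in which the left side of \eqref{eq:defect} vanishes. By elliptic regularity, $\nabla u^\dag$ and $\sigma^\dag$ are bounded in $H^2(\Omega)^d\subset L^\infty(\Omega)^d$.

\begin{theorem}\label{thm:pop}
Let \eqref{eq:noise} and Assumption \ref{ass:main} hold. Let $\epsilon\ge\delta$ be small and $\gamma=\epsilon^2$. Then $\min_{\mathfrak P_\epsilon}J_\gamma\lesssim\epsilon^2$. Every $\Theta\in\mathfrak P_\epsilon$ with $J_\gamma(\Theta)\le K\epsilon^2$ satisfies
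\[
\|A^\dag-\PK(A_\theta)\|\le c(K)\,\epsilon^{\alpha_d}.
\]
In particular, for $d=2$ and $\epsilon=\delta$, every minimizer has error $O(\delta^{4/7})$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:approx} to $A^\dag$ and $\psi^\dag$ with $r=\infty$, and to $\sigma^\dag$ with $r=2$. The map $\PK$ is bounded and nonexpansive. Hence, by \eqref{eq:noise} and \eqref{eq:defect}, each term of \eqref{eq:loss} is $O(\epsilon^2)$ at the resulting parameter. This proves the first claim.

Let $J_\gamma(\Theta)\le K\epsilon^2$, and allow constants to depend on $K$. Then $A_\theta$ is bounded in $H^2$, and $\psi_\omega$ is bounded in $W^{2,4}\subset W^{1,\infty}$. Let $\psi_2\in H_0^1(\Omega)$ solve $\Delta\psi_2=\Delta\psi_\omega$. Then
\[
\|\psi_2\|_{W^{2,4}(\Omega)}\lesssim1,\qquad\|\nabla(\psi_2-\psi_\omega)\|\lesssim\|\psi_\omega\|_{H^{1/2}(\partial\Omega)}\lesssim\epsilon .
\]
In Theorem \ref{thm:stab} take $p=\nabla u^\dag$, $A_1=A^\dag$, $\psi_1=\psi^\dag$ and $A_2=A_\theta$. We have $\|A_1-B_1\|\le\delta$ and
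\[
\|A_\theta-B_2\|\le\|A_\theta-\PK(\nabla z^\delta\otimes\nabla\psi_\omega)\|+\|(\nabla z^\delta-p)\otimes\nabla\psi_\omega\|+\|p\otimes\nabla(\psi_\omega-\psi_2)\|\lesssim\epsilon .
\]
Since $B_2\in\mathcal K$, also $\|\PK(A_\theta)-B_2\|\lesssim\epsilon$. The first term of \eqref{eq:loss} then gives $\|B_2p-\sigma_\kappa\|\lesssim\epsilon$, while $\|B_1p-\sigma^\dag\|\lesssim\delta$. The second term gives $\|\nabla\cdot(\sigma_\kappa-\sigma^\dag)\|\lesssim\epsilon$. Thus $|(j,\nabla v)|\lesssim\epsilon\|\nabla v\|$ for $v\in H_0^1(\Omega)$. Theorem \ref{thm:stab} with $\eta=c\epsilon$ and the triangle inequality finish the proof.
\end{proof}

\subsection{Error estimate for the empirical loss}
As in \cite{CJLZ}, sampling requires bounded data.

\begin{theorem}\label{thm:emp}
In the setting of Theorem \ref{thm:pop}, assume also $\|f\|_{L^\infty(\Omega)},\|z^\delta\|_{W^{1,\infty}(\Omega)}\le M$. There is an exponent $b$, depending only on $d$ and $\mu$, with the following property. Let $\tau\in(0,1)$, and let $n=\min\{n_r,n_b\}$ satisfy $n\ge\epsilon^{-b}\log\frac{n}{\epsilon\tau}$. Then, with probability at least $1-\tau$, every minimizer $\widehat\Theta$ of \eqref{eq:emploss} satisfies
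\[
\|A^\dag-\PK(A_{\widehat\theta})\|\lesssim\epsilon^{\alpha_d}.
\]
\end{theorem}
\begin{proof}
Write $\mathcal N_\epsilon=\mathcal N(L,N,R)$. By induction over the layers, the spatial derivatives of order at most two of a network, and their first derivatives in the parameters, are bounded by $(cNR)^{cL}$. So $\ell_r$ and $\ell_b$ take values in $[0,B]$ and are $B$-Lipschitz in $\Theta$ for the maximum norm, where $B$ is a fixed power of $\epsilon^{-1}$. Choosing the positions and rounded values of the nonzero parameters gives a $(Bn)^{-1}$-net of $\mathfrak P_\epsilon$ whose cardinality has logarithm $O(N\log(n/\epsilon))$.

A random variable $\xi\in[0,B]$ has variance at most $B\,\mathbb E\xi$. By Bernstein's inequality, the average of at least $n$ independent copies differs from $\mathbb E\xi$ by at most $\frac12\mathbb E\xi+2Bt/n$, with probability at least $1-2e^{-t}$. A union bound over the net shows that, with probability at least $1-\tau$,
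\[
|\widehat J_\gamma-J_\gamma|\le\tfrac12J_\gamma+e_n\quad\text{on }\mathfrak P_\epsilon,\qquad e_n=\frac{cBN}{n}\log\frac n{\epsilon\tau}.
\]
Choose $b$ so that $e_n\lesssim\epsilon^2$. If $\Theta^*$ minimizes $J_\gamma$, then
\[
J_\gamma(\widehat\Theta)\le2\widehat J_\gamma(\widehat\Theta)+2e_n\le2\widehat J_\gamma(\Theta^*)+2e_n\le3J_\gamma(\Theta^*)+4e_n\lesssim\epsilon^2 .
\]
Now apply Theorem \ref{thm:pop}.
\end{proof}

\section{Sharpness of the rate and discussions}\label{sec:lower}
We now show that the exponent in Theorem \ref{thm:pop} cannot be raised for $d=2$.

\begin{theorem}\label{thm:lower}
Let $d=2$, with either boundary condition. There are $M,c>0$ such that, for every small $\delta$, one can find $f,g,z^\delta$ and two conductivities $A_1,A_2$, each satisfying \eqref{eq:noise} and Assumption \ref{ass:main} with these data, for which $\|A_1-A_2\|\ge c\delta^{4/7}$. Hence any reconstruction from $(f,g,z^\delta)$ has error at least $\frac c2\delta^{4/7}$ for one of them.
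\end{theorem}

The construction shears an oscillating current by one period, so that its sources and sinks barely move. A related mechanism limits the H\"older stability of optimal transport maps \cite{Gi}. The system \eqref{eq:cell} below is a first-order mean field game system \cite{LL}.

\begin{proof}
By scaling and translation we may assume $c_0=\frac12$ and $[-3\ell,3\ell]^2\subset\Omega$ for some $\ell>0$. Denote points by $(x,y)$, and let $h$ be a small parameter. Put $e_1=(1,0)^\top$, $\Pi(b)=(1,b)^\top(1,b)$ and $H[\phi]=\phi_x+\frac12\phi_y^2$.

Let $\nabla\psi$ be bounded, $H=H[\psi-x/2]$, and let $\lambda$ be the larger eigenvalue of $e_1\otimes\nabla\psi$. If $\lambda=0$, then $H<0$. If $\lambda>0$, then $H=(\lambda-\frac12)(1+\psi_y^2/(2\lambda))$, and $(1,\psi_y/(2\lambda))$ is an eigenvector. So, whenever $H\le c_1-c_0$,
\begin{equation}\label{eq:model}
\PK(e_1\otimes\nabla\psi)=\tfrac12I+H_+\Pi(\psi_y)+O\big(H_+(\psi_y^2+H_+)\big).
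\end{equation}

\emph{Step 1: an oscillating current.} By the Cauchy--Kovalevskaya theorem, there are $L_0>0$ and analytic functions $T,V$ of $(x,Y,a)\in[0,L_0]\times\R\times[0,1]$, $2\pi$-periodic in $Y$, with
\begin{equation}\label{eq:cell}
T_x+(TV)_Y=0,\quad V_x+VV_Y=T_Y,\qquad T|_{x=0}=a(2+\cos Y),\quad V|_{x=0}=0 .
\end{equation}
The mean of $T$ in $Y$ is $2a$. By uniqueness $T=0$ for $a=0$. Thus $T=a(2+\cos Y+O(x))$, which is nonnegative if $L_0$ is small.

Fix a smooth $a(y)\in[0,1]$, supported in $(-\ell/2,\ell/2)$ and equal to $1$ near $0$. Let $\chi_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\chi_h(x)=\chi_0(x/h)$. For $h<L\le L_0/2$ define
\[
\xi(x)=\chi_h(x)-\chi_h(x-L),\qquad m_1=h^2\xi(x)\,T(x,y/h,a(y)),\qquad v_1=hV(x,y/h,a(y)),
\]
with $m_1$ extended by zero. Let $\phi_1$ solve $H[\phi_1]=m_1$, with $\phi_1=0$ for $x\le0$. Along characteristics, the derivatives of $\partial_y\phi_1$ and $\partial_y^2\phi_1$ are $\partial_ym_1=O(h)$ and $\partial_y^2m_1-(\partial_y^2\phi_1)^2$, where $\partial^2_ym_1=O(1)$. So $\phi_1$ is smooth for $x\le x_*$, for some $x_*\in(0,\ell]$ independent of $h$ and $L$. Using the equation for the $x$-derivatives, we get $|\phi_1|+|\nabla\phi_1|\lesssim h$ and $|D^2\phi_1|\lesssim1$.

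For $0\le x\le L+h$, \eqref{eq:cell} gives $\partial_xv_1+v_1\partial_yv_1-\partial_ym_1=O(h^2+h(1-\xi))$. Gronwall's inequality along characteristics yields $\partial_y\phi_1=v_1+O(h^2)$ there.

Fix a small $L\le x_*/8$; constants may now depend on $L$. Put $\nu=2\pi h/L$ and $\phi^\sharp(x,y)=\phi(x,y-\nu x)$. Define
\[
m_2=m_1^\sharp,\qquad v_2=v_1^\sharp+\nu,\qquad\phi_2=\phi_1^\sharp+\nu y-\tfrac12\nu^2x,\qquad N_i=m_i\Pi(v_i).
\]
Then $H[\phi_2]=m_2$, and $\phi_2$ obeys the same estimates as $\phi_1$ on $\mathcal B=[-x_*,x_*]\times[-3\ell,3\ell]$. The matrices $N_i$ are positive semidefinite, of size $O(h^2)$, and bounded in $W^{2,\infty}$.

\emph{Step 2: the sources almost cancel.} Write $\equiv$ for equality up to $O(h^{7/2})$ in the dual of $H^1(\Omega)$. We use two facts, both proved by integrating by parts in $y$, for functions supported well inside $\Omega$.
\begin{enumerate}
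\item[(S)] Shifting $\varrho$ in $y$ by an $x$-dependent amount of size at most $s$ changes it by at most $s\|\varrho\|$ in the dual norm.
\item[(O)] If $S(x,Y,y)$ is a fixed smooth function, periodic with zero mean in $Y$, then $\beta(x)S(x,y/r,y)$ has dual norm $O(r\|\beta\|_{L^2})$.
\end{enumerate}
By \eqref{eq:cell},
\[
\varrho:=\nabla\cdot(N_1e_1)=h^2\chi_h'(x)T-h^2\chi_h'(x-L)T+O(h^3),\qquad\nabla\cdot(N_2e_1)=\varrho^\sharp .
\]
The first two terms of $\varrho$ have $L^2$ norm $O(h^{3/2})$. On their supports the shift $\nu x$ equals $O(h^2)$ and $2\pi h+O(h^2)$, respectively. The third term is shifted by $O(h)$. Using (S), then periodicity and Taylor's formula in $a$, and then (O), we obtain
\begin{equation}\label{eq:charge}
\nabla\cdot((N_1-N_2)e_1)\equiv-2\pi h^3\chi_h'(x-L)\,a'(y)\,T_a\equiv-4\pi h^3\chi_h'(x-L)\,a'(y).
\end{equation}

\emph{Step 3: closing the circuit.} Let $r=K\sqrt h$, with $K$ chosen below, and $s(x,Y)=x-\frac52L-L\cos Y$. Take a smooth nonnegative function of $s$ that is $0$ for $|s|\le L/8$ and $1$ for $|s|\ge L/4$. Divide it by its mean in $Y$, which is positive, and call the result $\Xi(x,Y)$. Then $\Xi$ has mean $1$ in $Y$, and $\Xi=1$ for $x\notin[5L/4,15L/4]$. Choose smooth $b_i(y)\ge0$, supported in $(-\ell/2,\ell/2)$, with $b_1-b_2=4\pi a'$. Writing $\tilde\phi(x,y)=\phi(x-4L,y)$, define
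\[
n_i=h^3b_i(y)\big(\chi_h(x-L)-\chi_h(x-5L)\big)\,\Xi(x,y/r),\qquad A_i=\tfrac12I+N_i+\tilde N_{3-i}+n_ie_1e_1^\top .
\]
For small $h$, the tensors $A_i$ lie in $\mathcal K$, are bounded in $W^{2,\infty}$, and equal $\frac12I$ outside $\mathcal R=[-6L,6L]\times[-\ell,\ell]$. Applying (O) to $\Xi_x$ gives
\[
\partial_x(n_1-n_2)\equiv4\pi h^3a'(y)\big(\chi_h'(x-L)-\chi_h'(x-5L)\big).
\]
With \eqref{eq:charge} and its translate, this shows that
\begin{equation}\label{eq:div}
\nabla\cdot((A_1-A_2)e_1)\equiv0 .
\end{equation}

\emph{Step 4: the source elements.} Fix $K_0$ so that $D_i:=\phi_i+K_0h-\tilde\phi_{3-i}\in[h,2K_0h]$ on $\mathcal B$. Let $\chi=\chi_0(\frac12+4s(x,y/r)/L)$, so that $\chi_x\ge0$ and $|\chi_y|\le L\chi_x/r$. Put
\[
\Phi_i^0=(1-\chi)(\phi_i+K_0h)+\chi\,\tilde\phi_{3-i},\qquad\Phi_i=\Phi_i^0+\int_0^xn_i\,\mathrm dx .
\]
Where $|s|>L/8$ we have $H[\Phi_i^0]=m_i+\tilde m_{3-i}$. Where $|s|\le L/8$, the functions $m_i$, $\tilde m_{3-i}$ and $n_i$ vanish. There the convexity of $H$ gives, for $K$ large,
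\[
H[\Phi_i^0]\le-D_i\chi_x+chD_i|\chi_y|+\tfrac12D_i^2\chi_y^2\le-D_i\chi_x\big(1-ch/r-ch/r^2\big)\le-\tfrac12h\chi_x .
\]
Next, $|\partial_y\Phi_i^0|\lesssim h+h^{1/2}\chi_x$ and $|\partial_y(\Phi_i-\Phi_i^0)|\lesssim h^{5/2}$. Hence $H[\Phi_i]=H[\Phi_i^0]+n_i+O(h^{7/2}+h^3\chi_x)$, and so
\begin{equation}\label{eq:H}
H[\Phi_i]_+=m_i+\tilde m_{3-i}+n_i+O(h^{7/2})\quad\text{on }\mathcal B .
\end{equation}
Since $h/r^2\lesssim1$, we also have $|\Phi_i|+|\nabla\Phi_i|\lesssim h^{1/2}$ and $|D^2\Phi_i|\lesssim1$.

It remains to impose zero boundary values. Let $k(y)\in[0,1]$ be smooth, equal to $0$ for $|y|\le\ell$ and to $1$ for $|y|\ge2\ell$. Let $S(x)=x\chi_0(7-|x|/L)$, so that $S'\le1$ and $|S|\le7L$. Set
\[
\psi_0=\tfrac12(1-k^8)S,\qquad\psi_i=\psi_0+\zeta\Phi_i,
\]
where $\zeta$ is a smooth cutoff supported inside $\mathcal B$ and equal to $1$ near $\operatorname{supp}\psi_0$. The functions $\psi_i$ are bounded in $W^{2,\infty}(\Omega)\cap H_0^1(\Omega)$.

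On $\mathcal R$ we have $\psi_i=x/2+\Phi_i$. Outside $\operatorname{supp}\psi_0$ we have $|\nabla\psi_i|<\frac12$, so $\PK(e_1\otimes\nabla\psi_i)=\frac12I$. On the remaining set, $\partial_x\psi_0-\frac12\le-\frac12k^8$ and $|\partial_y\psi_0|\le28L|k'|k^7$. If $L$ was chosen small, \eqref{eq:H} and Young's inequality give there
\[
H[\psi_i-x/2]\le ch^{7/2}-\tfrac14k^8+ck^7h^{1/2}\lesssim h^{7/2}.
\]
Finally, $\partial_y\psi_i=v_i+O(h^2)$ where $m_i>0$, and $\partial_y\psi_i=\tilde v_{3-i}+O(h^2)$ where $\tilde m_{3-i}>0$. Also $\partial_y\psi_i=O(h)$ where $n_i>0$. Thus \eqref{eq:model} and \eqref{eq:H} give
\begin{equation}\label{eq:approxsource}
|A_i-\PK(e_1\otimes\nabla\psi_i)|\lesssim h^{7/2}\quad\text{in }\Omega .
\end{equation}

\emph{Step 5: the data.} Let $f=-\nabla\cdot(A_1e_1)$, which is bounded in $W^{1,\infty}(\Omega)$. Let $g=\frac12\vec n\cdot e_1$ in the Neumann case and $g=x$ in the Dirichlet case. Put $z^\delta=u(A_1)$, so that $\nabla z^\delta=e_1$. By \eqref{eq:div} and the energy estimate, $\|u(A_2)-z^\delta\|_{H^1(\Omega)}\lesssim h^{7/2}$. With \eqref{eq:approxsource}, both tensors satisfy \eqref{eq:noise} and \eqref{eq:defect} if $h=c\delta^{2/7}$ with $c$ small. For $L/3\le x\le2L/3$ and $y$ near $0$,
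\[
(A_1-A_2)_{11}=h^2\big(\cos(y/h)-\cos(y/h-2\pi x/L)+O(L)\big),
\]
where the constant in $O(L)$ is independent of $L$. For small $L$ this gives $\|A_1-A_2\|\gtrsim h^2\sim\delta^{4/7}$.
\end{proof}

\begin{remark}
Theorems \ref{thm:pop} and \ref{thm:lower} identify $\delta^{4/7}$ as the optimal worst-case rate under Assumption \ref{ass:main} in the plane. The upper bound covers the exact condition \eqref{eq:source}, but the examples use the defect allowed in \eqref{eq:defect}. We have not proved optimality in the smaller class with zero defect. We also leave open whether the original loss of \cite{CJLZ} attains $\delta^{4/7}$ for a suitable penalty parameter, and whether the exponent $1/2$ is optimal for $d=3$.
\end{remark}

\end{document}
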